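\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{mech}{Mechanism}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Rad}{\mathrm{Rad}}

\title{Responsive Mechanisms for Many Patient Agents:\\When No-Regret Is Contagious}
\author{Claude}
\date{Autonomous unpublished manuscript}

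\begin{document}
\maketitle

\begin{abstract}
Prior-free mechanism design replaces Bayesian rationality with no-regret assumptions. The usual justification fails when a patient agent can influence the mechanism or the other agents. We give a justification that survives both kinds of influence in large populations. Each agent is privately and independently \emph{naive} with some probability, so that $m$ agents are naive in expectation. We assume that the others cannot gain by imitating them.

Suppose that states and responses become public after each period, private signals are conditionally independent, and naive agents are myopic. Then, under every mechanism and for every horizon, the agents' average myopic regret is at most a \emph{generalization gap} of the stage game at sample size $m$. The gap is $O(m^{-1/2})$ in dense Lipschitz network games with fixed numbers of policies, responses, and states. The bound is exact in the long run for stationary games without externalities in which agents can burn utility. As an application, a principal who sees only his own payoffs avoids the cost of informational robustness. His policy regret vanishes as the gap shrinks and the horizon grows, up to a term that reflects near-ties and multiple equilibria of the stage game. For external regret in network games, an $O(m^{-1/2})$ bound holds on every state sequence and under any monitoring, provided naive agents have no external regret.
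\end{abstract}

\section{Introduction}\label{S1}

A designer who does not know his environment can try to learn it. When participants are long-lived, however, his data come from people who know that they are being studied. They may accept a loss today in order to change what he does tomorrow.

Camara, Hartline, and Johnsen \cite{CHJ}, henceforth CHJ, developed a theory of mechanism design without a common prior for a single long-lived agent. They assume that the agent has low \emph{counterfactual internal regret} (CIR). To make this assumption credible, they use only \emph{nonresponsive} mechanisms, which learn from past states and ignore past responses. They identify three limitations of this approach. It does not cover several agents, who respond to one another. It does not cover bandit feedback, since the principal's payoffs depend on the responses. Finally, it leaves a non-vanishing \emph{cost of informational robustness} when the agent knows more than the principal. They ask for a theory of behavior that extends to a larger class of mechanisms.

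This paper gives such a theory for populations in which a few agents ignore their influence on the future. We ask how much regret the other agents can have in equilibrium. The answer is governed by a quantity from statistical learning, namely the extent to which the stage game can overfit a random sample of the agents.

\paragraph{Running Example.}

A platform (the principal) posts a rate of pay to $n$ drivers (the agents) each day. The state is the day's demand. Each driver sees a private signal about demand and decides whether to work. Her earnings may also depend on how many nearby drivers work.

The best rate depends on what the drivers know. Drivers who can predict demand will work on busy days for low pay. Drivers who cannot must be compensated for the quiet days as well. A nonresponsive platform cannot tell these cases apart. A responsive platform can experiment, but then informed drivers have a reason to stay home whenever pay is low. It is not enough that each driver is small. If drivers observe one another, they can threaten to end the boycott as soon as anyone breaks it, and this makes every driver pivotal.

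\paragraph{Naive and Strategic Agents.}

We suppose that each agent is \emph{naive} with probability $\rho$, independently of the others. A naive agent might run a standard learning algorithm, or might care only about today. Her type is private and permanent. The remaining agents are \emph{strategic}. They may be perfectly patient and may coordinate through threats of any complexity. We require only that a strategic agent would not gain by behaving naively from the start, taking into account how everyone else would react. This holds in every equilibrium.

The relevant parameter is the expected number $m=\rho n$ of naive agents. Their share of the population can be arbitrarily small.

\paragraph{Collusion as Overfitting.}

An agent accepts regret only if she expects worse opportunities should she appear naive. Therefore, widespread regret requires outcomes that are worse for the agents who turn out to be naive than for the population as a whole. These agents may be easy to identify, but they are a random sample. To treat them worse, one must find an outcome whose payoffs on the sample misrepresent its payoffs on the population. A platform that can set a separate rate for each driver can do this. A platform that chooses among a few public rates cannot do much of it, however long it observes the drivers.

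\paragraph{Main Results.}

Our bounds on the agents' average regret take the form
\begin{equation}\label{E1}
\underbrace{\epsilon}_\text{naive agents' regret}
+\underbrace{\delta}_\text{gain from imitation}
+\underbrace{\Gamma}_\text{generalization gap}.
\end{equation}
They hold for every mechanism, and the last term does not grow with the horizon $T$.

Theorem \ref{T1} concerns external regret in \emph{network games}, where each utility is Lipschitz in an agent-specific average of the others' responses. It holds on every state sequence, with arbitrary monitoring and communication. For fixed numbers of policies and responses, the last term in \eqref{E1} is $O(m^{-1/2})$.

Theorem \ref{T2} concerns \emph{myopic regret}, the loss relative to a best response given everything the agent knows. Myopic regret bounds CIR up to sampling error. The theorem covers every finite stage game and every stochastic process of states. It assumes that states and responses are revealed after each period, that signals are conditionally independent, and that naive agents have low myopic regret. Here $\Gamma$ is the generalization gap of the stage game's best-response payoffs. In a network game with $K$ policies, response set $\cR$, state set $\cY$, and Lipschitz constant $\lambda$,
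\[
\Gamma=O\left(\frac{\sqrt{\ln K}+\lambda\sqrt{|\cY|\ln|\cR|}}{\sqrt m}\right).
\]

Theorem \ref{T3} shows that $\Gamma$ is the right quantity. Take any stationary game without externalities, and let agents send a public message and burn utility. Then some mechanism has an equilibrium with average myopic regret exactly $(1-2/T)\Gamma$. For such games, low regret is guaranteed under all mechanisms as $m\to\infty$ if and only if the policy class has finite fat-shattering dimension at every scale (corollary \ref{C1}). This is the classical condition for uniform convergence \cite{ABCH}.

Theorem \ref{T4} returns to the principal, under the assumptions of theorem \ref{T2}. He runs a standard bandit algorithm on his own payoffs. His policy regret is bounded by a stage-game term, evaluated at the agents' \emph{actual} information, plus a term that vanishes with \eqref{E1} and $1/T$. If there are no externalities or near-ties, and his payoff is an average over agents, the stage-game term is zero. For a fixed policy set, his regret is then $O(m^{-1/4}+T^{-1/2})$ in every equilibrium. By contrast, every nonresponsive mechanism has constant worst-case regret in our running example.

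\paragraph{Additional Related Work.}

The closest work is by Sugaya and Wolitzky \cite{SW20,SW23}. We owe to them the idea that, in a large population, the option to imitate a permanent behavioral type restricts equilibria regardless of patience. They study symmetric games in which commitment types always take one fixed action, and they do not require independent types. They prove anti-folk theorems when that action satisfies a dominance condition, along with payoff bounds for more general games and a partial converse. We need neither symmetry nor dominance, and we allow changing states, private signals, and a mechanism. The reduction to uniform convergence, the conclusion that play is nearly myopic, and the exact converse are, to our knowledge, new. In a specific pricing game, Collina, Arunachaleswaran, and Jagadeesan \cite{CAJ} study how prices fall when players defect from an equilibrium to no-regret learning.

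An older literature bounds the influence of small players \cite{Green,Sabourian,FLP,AS}. Pai, Roth, and Ullman \cite{PRU} obtain quantitative anti-folk theorems from differentially private monitoring. CHJ suggested privacy, in the spirit of \cite{MT}, as a route to the multi-agent problem. The bounds in \cite{PRU} grow linearly with the effective horizon. Ours allow perfect monitoring and any horizon, at the price of assuming some naive agents.

Collina, Roth, and Shao \cite{CRS} improve the efficiency of CHJ's mechanisms and weaken their assumptions on the stage game. Their mechanisms are nonresponsive, and their single agent has no secret information. Responsive learning from a single strategic agent typically relies on her impatience \cite{ARS,HLNW}. Uniform convergence over policy classes is familiar from the sample complexity of mechanism design \cite{BBHM,MR}, where it controls the designer's estimation error. Here it controls the agents' incentives.

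\paragraph{Organization.}

Sections \ref{S2} and \ref{S3} describe the stage game and the repeated game. Section \ref{S4} states the behavioral assumption and the main lemma. Sections \ref{S5} and \ref{S6} bound the agents' regret, and section \ref{S7} gives the converse. Section \ref{S8} bounds the principal's regret. Section \ref{S9} concludes. Appendix \ref{ApA} works out the running example, and appendix \ref{ApB} contains the remaining proofs.

\section{Stage Game}\label{S2}

There is a principal (he) and $n$ agents (she). The principal announces a policy $p\in\cP$. The agents then choose responses $r=(r_1,\ldots,r_n)\in\cR^n$ simultaneously. Given the state $y\in\cY$, agent $i$ receives $U_i(r,p,y)\in[0,1]$ and the principal receives $V(r,p,y)\in[0,1]$. All sets are finite, and $K=|\cP|$. The game has \emph{no externalities} if each $U_i$ depends on $r$ only through $r_i$.

\begin{defn}[Environment]
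An \emph{environment} $e=(\pi,\gamma_1,\ldots,\gamma_n)$ consists of a distribution $\pi$ over states and an information structure $\gamma_i:\cY\to\Delta(\cS)$ for each agent, where $\cS$ is a finite set of signals. Nature draws $y\sim\pi$ and then draws the private signals $s_i\sim\gamma_i(y)$ independently.
\end{defn}

A \emph{stage profile} $f$ specifies a map $f_i:\cS\to\Delta(\cR)$ for each agent. Let $u_i(p,f,e)$ and $v(p,f,e)$ be the expected utilities of agent $i$ and the principal. Agent $i$'s \emph{best-response payoff} is
\[
w_i(p,f,e)=\max_{f_i'}u_i\big(p,(f_i',f_{-i}),e\big).
\]

Next, we measure how well a random sample represents the population. Fix $\rho\in(0,1)$ and let $m=\rho n$. Let $b_1,\ldots,b_n$ be independent Bernoulli variables with mean $\rho$, and let $B=\{i:b_i=1\}$.

\begin{defn}[Cost of Responsiveness]
The \emph{generalization gap} of a bounded set $W\subseteq\mathbb{R}^n$ is
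\[
G(W)=\E\sup_{w\in W}\left(\frac1n\sum_{i=1}^nw_i-\frac1m\sum_{i\in B}w_i\right)
=\frac1m\,\E\sup_{w\in W}\sum_{i=1}^n(\rho-b_i)w_i.
\]
The \emph{cost of responsiveness} in environment $e$ is $\Gamma(e)=G(W_e)$, where $W_e$ is the set of vectors $(w_i(p,f,e))_{i=1}^n$ over all policies $p$ and stage profiles $f$.
\end{defn}

This cost can be large. If $\cP=\{0,1\}^n$ and $U_i=p_i$, then $\Gamma=1-\rho$. It is small when there are few policies and each agent has little effect on any other.

\begin{defn}[Network Game]
The stage game is a \emph{network game} with constant $\lambda$ if
\[
U_i(r,p,y)=\hat U_i\big(r_i,a_i(r),p,y\big)
\quad\text{where}\quad
a_i(r)=\frac1n\sum_{j\neq i}\phi_{ij}(r_j).
\]
Here each $\phi_{ij}$ maps $\cR$ into the Euclidean unit ball of $\mathbb{R}^d$. Each $\hat U_i$ takes values in $[0,1]$ and is $\lambda$-Lipschitz in its second argument on that ball.
\end{defn}

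Games without externalities have $\lambda=0$. In an anonymous game, $\phi_{ij}(r_j)$ is the indicator vector of $r_j$. In the running example, $\phi_{ij}(\text{work})$ can measure how much the territories of $i$ and $j$ overlap. No symmetry is required.

\begin{prop}\label{P1}
In a network game, every environment satisfies
\[
\Gamma(e)\leq\frac{1}{\sqrt m}\Big(
\underbrace{2\sqrt{2\ln K}}_\text{policies}
+\underbrace{4\lambda\sqrt{|\cY|\ln|\cR|}+2\lambda}_\text{other agents}\Big).
\]
\end{prop}

The bound does not depend on $n$, $d$, or the number of signals. Without externalities, it does not depend on the number of states or responses either.

\section{Repeated Game}\label{S3}

The stage game is played in periods $t=1,\ldots,T$, with policy $p_t$, responses $r_t=(r_{i,t})_i$, and state $y_t$. The state sequence $y_{1:T}$ may be deterministic or random, but it is unaffected by play. Participants care about their average utilities
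\[
\bar U_i=\frac1T\sum_{t=1}^TU_i(r_t,p_t,y_t)
\quad\text{and}\quad
\bar V=\frac1T\sum_{t=1}^TV(r_t,p_t,y_t).
\]

A \emph{mechanism} $\sigma$ maps the history $(p_{1:t-1},r_{1:t-1},y_{1:t-1})$ to a distribution over $p_t$. It may depend on the responses in any way. The constant mechanism $\sigma^p$ always chooses $p$. A \emph{learner} maps an agent's observations and private random seed to her behavior. For now, we do not specify what agents observe or how they communicate.

Before play begins, the variables $b_i$ are drawn independently of the states, signals, and seeds. Agent $i$ follows a \emph{naive} learner $L_i^1$ if $b_i=1$ and a \emph{strategic} learner $L_i^0$ if $b_i=0$. The two types have the same utility function and the same means of observation. Others can learn about $b_i$ only from agent $i$'s behavior. Both learners may be tailored to the mechanism.

\section{Behavioral Assumptions}\label{S4}

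Suppose that a strategic agent $i$ were to use $L_i^1$ from the first period. Since types are private and independent, play would be distributed exactly as it is conditional on $b_i=1$. Our only assumption on strategic agents is that this one deviation is not very profitable.

\begin{assume}[Bounded Gain from Imitation]\label{A1}
There is a constant $\delta\geq0$ such that, for every agent $i$,
\[
\E[\bar U_i\mid b_i=1]-\E[\bar U_i\mid b_i=0]\leq\delta.
\]
\end{assume}

The left side is a policy regret in the sense of \cite{ADT}, since it includes all reactions of the mechanism and the other agents. If $L_i^0$ maximizes expected utility, the assumption holds with $\delta=0$.

Regret compares $\bar U_i$ with some benchmark $\Phi_i$, which generally depends on the course of play. The following lemma transfers a regret bound from the naive agents to the population.

\begin{lemma}[Contagion]\label{L1}
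Let $\Phi=(\Phi_1,\ldots,\Phi_n)$ be a random vector that always lies in a bounded set $W(y_{1:T})$ determined by the state sequence. Suppose that assumption \ref{A1} holds and that $\E[\Phi_i-\bar U_i\mid b_i=1]\leq\epsilon$ for all $i$, where $\epsilon\geq0$. Then
\[
\frac1n\sum_{i=1}^n\big(\E[\Phi_i-\bar U_i]\big)^+\leq\epsilon+\delta+\E\,G\big(W(y_{1:T})\big).
\]
\end{lemma}

\begin{proof}
Since $\E[\Phi_i\mid b_i=1]=\E[b_i\Phi_i]/\rho$, we have the identity
\[
\E[\Phi_i-\bar U_i]
=\E[\Phi_i-\bar U_i\mid b_i=1]
+\Big(\E[\bar U_i\mid b_i=1]-\E\bar U_i\Big)
+\frac1\rho\,\E[(\rho-b_i)\Phi_i].
\]
The first term is at most $\epsilon$ and the second is at most $(1-\rho)\delta$. Let $J$ be the deterministic set of agents for whom the left side is positive. Sum over $J$ and divide by $n$. The third terms contribute
\[
\frac1m\,\E\sum_{i\in J}(\rho-b_i)\Phi_i
\leq\frac1m\,\E\sup_{w\in W(y_{1:T})}\sum_{i\in J}(\rho-b_i)w_i
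\leq\E\,G\big(W(y_{1:T})\big).
\]
The last step is Jensen's inequality. It uses that the variables $\rho-b_i$ have mean zero and are independent of each other and of the states.
\end{proof}

\begin{remark}
It is enough that each agent is independently naive with probability \emph{at least} $\rho$. Any excess probability can be absorbed into $L_i^0$ as a private randomization, and assumption \ref{A1} is preserved.
\end{remark}

\section{External Regret on Arbitrary Sequences}\label{S5}

Our first result involves no beliefs about the state. Following CHJ, we define external regret with the policy as context:
\[
\ER_i=\max_{h:\cP\to\cR}\frac1T\sum_{t=1}^T\Big(U_i\big((h(p_t),r_{-i,t}),p_t,y_t\big)-U_i(r_t,p_t,y_t)\Big).
\]
A naive agent can make this vanish in expectation even if she observes only the policy and her own payoff \cite{ACFS}.

The benchmark in $\ER_i$ depends on the entire path of play, and the number of paths is exponential in $nT$. However, it is built from $K|\cR|$ time averages, and averaging over periods does not increase the ability to overfit. This is why the horizon drops out.

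\begin{theorem}\label{T1}
Consider a network game, any mechanism, any fixed state sequence, and any form of monitoring and communication. Assume bounded gain from imitation (assumption \ref{A1}), and suppose that $\E[\ER_i\mid b_i=1]\leq\epsilon$ for all $i$, where $\epsilon\geq0$. Then
\[
\frac1n\sum_{i=1}^n\big(\E[\ER_i]\big)^+
\leq\underbrace{\epsilon}_\text{naive agents' regret}
+\underbrace{\delta}_\text{gain from imitation}
+\underbrace{\frac{K|\cR|\big(3+4\lambda\sqrt{\ln|\cR|}\big)}{\sqrt m}}_\text{generalization gap}.
\]
\end{theorem}

\begin{remark}
As in CHJ, the assumptions need to hold only on the realized state sequence. One objection they raise to no-regret assumptions is that a sophisticated agent should care about policy regret instead. In theorem \ref{T1}, almost all agents may do exactly that, and their external regret is still small on average.
\end{remark}

\section{Counterfactual Internal Regret under Transparency}\label{S6}

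CHJ show that low external regret is not enough for the principal. He needs agents to use all of their information. To get this from imitation, an agent who appears naive must not lose access to information. We therefore assume that the past is public.

\begin{assume}[Transparency]\label{A2}
In period $t$, the state and signals are freshly drawn from an environment $e_t$ that is an arbitrary function of $t$ and $y_{1:t-1}$. Before responding, agent $i$ observes her own signal $s_{i,t}$ and the public history $H_t=(p_{1:t},r_{1:t-1},y_{1:t-1})$. Seeds are independent across agents, and there is no private communication.
\end{assume}

This allows every distribution over state sequences. Public messages can be included in the responses. The principal need not know the environments. Write
\[
\bar\Gamma=\frac1T\sum_{t=1}^T\E\,\Gamma(e_t).
\]
Let $\cI_{i,t}$ denote agent $i$'s information when she responds. It consists of $H_t$, her type, her seed, and her signals $s_{i,1:t}$.

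\begin{defn}[Myopic Regret]
Agent $i$'s \emph{myopic regret} is the non-negative quantity
\[
\MR_i=\frac1T\sum_{t=1}^T\max_{\tilde r\in\cR}\E\Big[U_i\big((\tilde r,r_{-i,t}),p_t,y_t\big)-U_i(r_t,p_t,y_t)\;\Big|\;\cI_{i,t}\Big].
\]
The \emph{average myopic regret} is $\MR=\frac1n\sum_i\E[\MR_i]$.
\end{defn}

\begin{assume}[Naive Agents Are Nearly Myopic]\label{A3}
There is a constant $\epsilon\geq0$ such that $\E[\MR_i\mid b_i=1]\leq\epsilon$ for every agent $i$.
\end{assume}

An \emph{equilibrium} is a profile of learners in which naive agents have zero myopic regret and each strategic learner maximizes expected average utility over all learners. Every equilibrium satisfies assumptions \ref{A1} and \ref{A3} with $\delta=\epsilon=0$. One exists under every mechanism, by Nash's theorem applied to the finite game in which each period's naive self is a separate player.

Assumption \ref{A3} does not always require knowledge of the environment. If $e_t$ is constant and there are no externalities, the best response is a fixed function of $(p_t,s_{i,t})$. Any no-regret algorithm with that context then has $\epsilon\to0$. With externalities, the assumption also requires naive agents to anticipate the others' current strategies.

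To connect with CHJ, let $z_{i,t}$ be any context in a finite set $\cZ$ that is determined by $\cI_{i,t}$. Define the \emph{contextual regret} $\CR_i$ like $\ER_i$, with $h(z_{i,t})$ in place of $h(p_t)$. CIR is the case where the context lists the policy, the agent's response, and her responses under all constant mechanisms. With several agents, we compute the latter by simulating each constant mechanism with the true states and her true type and signals, drawing the other agents' private variables afresh. These draws can be made part of her seed.

The benchmark in $\MR_i$ seems personal to agent $i$, because it conditions on her private history. Under transparency, however, all agents face the same stage profile.

\begin{lemma}\label{L2}
Assume transparency. There is a stage profile $f_t$, determined by $H_t$, such that period $t$ is distributed, conditional on $H_t$, as the stage game under $(p_t,f_t,e_t)$. Moreover,
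\[
\E[\MR_i\mid b_i]=\E\left[\frac1T\sum_{t=1}^Tw_i(p_t,f_t,e_t)-\bar U_i\;\middle|\;b_i\right].
\]
\end{lemma}

The vector of benchmarks is therefore an average of elements of the sets $W_{e_t}$, and lemma \ref{L1} applies.

\begin{theorem}\label{T2}
Assume bounded gain from imitation, transparency, and nearly myopic naive agents (assumptions \ref{A1}, \ref{A2}, \ref{A3}). For every stage game, mechanism, and horizon,
\begin{equation}\label{E2}
\MR\leq\underbrace{\epsilon}_\text{naive agents' regret}
+\underbrace{\delta}_\text{gain from imitation}
+\underbrace{\bar\Gamma}_\text{cost of responsiveness}.
\end{equation}
For any contexts determined by the agents' information, including those that define CIR,
\[
\frac1n\sum_{i=1}^n\big(\E[\CR_i]\big)^+\leq\epsilon+\delta+\bar\Gamma+\sqrt{\frac{2|\cZ|\ln|\cR|}{T}}.
\]
\end{theorem}

\begin{remark}
The proof of \eqref{E2} works for any bounded utilities. It also works when the weights $1/T$ are replaced by any common weights that sum to one, such as geometric discounting. With one policy and one state, it gives an anti-folk theorem for repeated network games with perfect monitoring. In every equilibrium, the average gain from a myopic deviation is $O(\lambda\sqrt{\ln|\cR|/m})$, whatever the discount factor.
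\end{remark}

\section{Mechanism that Attains the Bound}\label{S7}

We now show that the cost of responsiveness cannot be replaced by anything smaller. Fix a game without externalities and an environment $e$, and let $e_t=e$ in every period. Best-response payoffs then depend only on the policy, so we write $w_i(p)$.

For each set $A$ of agents, choose a policy that overfits against $A$:
\[
\theta(A)\in\arg\max_{p\in\cP}\sum_{i=1}^n\big(\rho-\one(i\in A)\big)w_i(p).
\]
For $i\notin A$, let $c_i(A)=w_i(\theta(A))-w_i(\theta(A\cup\{i\}))$. This is the value to agent $i$ of staying out of $A$. We show in the appendix that it lies in $[0,1]$.

An agent can have regret only if she has a way to waste utility. In the \emph{game with burning}, each response also includes a payoff-irrelevant flag and an amount that is subtracted from the agent's utility. The amount is chosen from a finite subset of $[0,1]$ that contains zero and all the numbers $c_i(A)$. This changes neither the best-response payoffs nor $\Gamma(e)$.

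\begin{mech}\label{M1}
The \emph{blacklist mechanism} chooses any fixed policy in period 1, and lets $A_1$ be the set of agents who raise their flags. In each period $t\geq2$, it chooses $\theta(A_{t-1})$. It forms $A_t$ by adding to $A_{t-1}$ every unlisted agent $i$ who burns less than $c_i(A_{t-1})$.
\end{mech}

Each unlisted agent is charged exactly what it is worth to stay unlisted. The expected average charge equals the generalization gap. This last step is the familiar identity between on-average stability and generalization \cite{SSSS}.

\begin{theorem}\label{T3}
Consider a game without externalities, extended with burning. Assume transparency with a constant environment $e$, and let $T\geq2$. Then mechanism \ref{M1} has an equilibrium with
\[
\MR=\Big(1-\frac2T\Big)\Gamma(e).
\]
Hence the supremum of $\MR$ over all mechanisms and equilibria converges to $\Gamma(e)$ as $T\to\infty$.
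\end{theorem}

\begin{remark}
Burned utility is internal regret on every path, so the lower bound applies to CIR as well. The policy term in proposition \ref{P1} is also tight up to a constant. Take $\rho=1/2$, split the agents into $D$ equal groups, let $\cP=\{0,1\}^D$, and give each agent her group's coordinate as utility. For independent uniform signs $\zeta_j$, Khintchine's inequality gives
\[
\Gamma=\frac{D}{4m}\,\E\big|\zeta_1+\cdots+\zeta_{n/D}\big|\geq\frac14\sqrt{\frac{\log_2K}{m}}.
\]
\end{remark}

CHJ expected no-regret reasoning to extend to some responsive mechanisms, though not necessarily to all. Without externalities, we can say exactly which classes of policies are safe.

Let $\mathcal{X}$ be a set of agent characteristics, and let $\cF$ be a class of functions from $\mathcal{X}$ to $[0,1]$. An \emph{$\cF$-market} is a game without externalities, extended with burning, and a constant environment such that $w_i(p)=F_p(x_i)$ for some $x_i\in\mathcal{X}$ and $F_p\in\cF$. Points $x_1,\ldots,x_k$ are \emph{$\xi$-shattered} if there are levels $\ell_i$ with the following property. For every $A\subseteq\{1,\ldots,k\}$, some $F\in\cF$ has $F(x_i)\leq\ell_i-\xi$ on $A$ and $F(x_i)\geq\ell_i+\xi$ off $A$. The \emph{fat-shattering dimension} $\mathrm{fat}_\xi(\cF)$ is the supremum of such $k$.

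\begin{corollary}\label{C1}
Assume transparency. Let $\MR_m(\cF)$ be the supremum of $\MR$ over all $\cF$-markets with $\rho n\geq m$, all horizons, all mechanisms, and all equilibria. Then $\MR_m(\cF)\to0$ as $m\to\infty$ if and only if $\mathrm{fat}_\xi(\cF)<\infty$ for every $\xi>0$.
\end{corollary}

\section{Mechanism for Informed Agents}\label{S8}

Since theorem \ref{T2} holds for every mechanism, the principal is free to learn from the agents' behavior. As in CHJ, his regret compares his payoff with that of the best constant mechanism in hindsight:
\[
\PR(y_{1:T})=\max_{p\in\cP}\E_{\sigma^p}[\bar V\mid y_{1:T}]-\E_{\sigma^*}[\bar V\mid y_{1:T}].
\]
The agents may use entirely different learners under each mechanism.

Low myopic regret determines the principal's payoff only to the extent that the stage game does. Let
\[
g(p,f,e)=\frac1n\sum_{i=1}^n\big(w_i(p,f,e)-u_i(p,f,e)\big)
\]
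be the agents' average loss in the stage game. For $\tau>0$, define the principal's worst-case and best-case payoffs with a penalty for that loss:
\[
\alpha_p(e,\tau)=\min_f\Big(v(p,f,e)+\frac{g(p,f,e)}{\tau}\Big),
\qquad
\beta_p(e,\tau)=\max_f\Big(v(p,f,e)-\frac{g(p,f,e)}{\tau}\Big).
\]
These are penalized versions of CHJ's robust values. By compactness, as $\tau\to0$ they converge to the principal's worst and best Bayes--Nash payoffs under $p$. Let $\bar\alpha_p$ and $\bar\beta_p$ be their averages over $e_1,\ldots,e_T$.

\begin{defn}[Cost of Indeterminacy]
The \emph{cost of indeterminacy} is $\Delta(\tau)=\E[\max_p\bar\beta_p-\max_p\bar\alpha_p]$.
\end{defn}

This cost uses the true information structures. The cost of informational robustness, in contrast, compares the best and the worst among all information structures.

\begin{mech}\label{M2}
The \emph{bandit mechanism} $\sigma^*$ is the algorithm Exp3 of \cite{ACFS} with exploration rate $\chi\in(0,1)$. It draws $p_t$ from
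\[
\nu_t(p)=(1-\chi)\frac{\exp\big(\frac\chi K\sum_{t'<t}\hat x_{t'}(p)\big)}{\sum_{p'}\exp\big(\frac\chi K\sum_{t'<t}\hat x_{t'}(p')\big)}+\frac\chi K,
\quad\text{where}\quad
\hat x_t(p)=\frac{\one(p_t=p)\,V(r_t,p_t,y_t)}{\nu_t(p)}.
\]
\end{mech}

The mechanism uses only the principal's realized payoffs. Exploration has a second purpose here. Agents could cheaply misrepresent a policy that is almost never tried. When every policy has probability at least $\chi/K$, persistent misrepresentation requires more regret than theorem \ref{T2} allows.

\begin{theorem}\label{T4}
Let $K\geq2$. Suppose that assumptions \ref{A1}, \ref{A2}, and \ref{A3} hold under $\sigma^*$ and under each constant mechanism. Fix $\tau>0$ and $\eta\geq\epsilon+\delta+\bar\Gamma$. Run mechanism \ref{M2} with $\chi=\sqrt{K(\eta/\tau+\ln K/T)}$, and suppose that $\chi<1$. Then
\[
\E[\PR(y_{1:T})]\leq
\underbrace{\Delta(\tau)}_\text{cost of indeterminacy}
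+\;5\sqrt{K}\,\bigg(\underbrace{\frac\eta\tau}_\text{agents' regret}+\underbrace{\frac{\ln K}{T}}_\text{principal's learning}\bigg)^{1/2}.
\]
If the environment is constant, the same expression bounds $\E_\sigma\bar V-\E_{\sigma^*}\bar V$ for every mechanism $\sigma$ under which the assumptions hold. This includes responsive mechanisms designed with knowledge of the environment.
\end{theorem}

\begin{remark}\label{R5}
Suppose that there are no externalities and that $V=\frac1n\sum_iV_i(r_i,p,y)$ with $V_i\in[0,1]$. Suppose also that there are no near-ties: in each $e_t$, after each policy and signal, one response beats all others by at least $\tau$. Then the average probability of a suboptimal response under $f$ is at most $g/\tau$. So $v$ is within $g/\tau$ of its value under best responses, which gives $\alpha_p=\beta_p$ and $\Delta(\tau)=0$. By proposition \ref{P1}, we may take $\eta=2\sqrt{2\ln K/m}$ in equilibrium. For fixed $K$ and $\tau$, the principal's regret is then $O(m^{-1/4}+T^{-1/2})$, whatever the agents' information structures and however many states there are.
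\end{remark}

\section{Conclusion}\label{S9}

A small group of naive agents can make no-regret assumptions valid for a large group of patient ones. What matters is whether outcomes can be targeted at a random subset of the population. When they cannot, and the past is public, the principal can learn from responses, work with bandit feedback, and adapt to the agents' private information. Two limitations deserve emphasis.
\begin{enumerate}
\item Our guarantees are averages over a large population. They do not resolve the single-agent versions of CHJ's questions, and a few agents may still have high regret.
\item Types must be private and independent, and all instruments must be included in the stage game. Personalized prices or side payments can make the cost of responsiveness large.
\end{enumerate}

\paragraph{Further Work.}

With externalities, theorem \ref{T2} need not be exact, because agents may be unwilling to carry out the stage profiles that overfit best. The exact value in that case is open. We also do not know whether the rate in theorem \ref{T4} is optimal. Finally, under private monitoring we control only external regret. It would be useful to know which monitoring structures, short of transparency, make internal regret contagious.

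\appendix

\section{Special Case}\label{ApA}

Consider the running example without congestion. Days are independently busy or quiet with equal probability. The pay per ride is $p\in\{0.4,0.8\}$. Working costs $0.3$ and yields one ride on a busy day and none on a quiet day. Thus
\begin{align*}
U_i&=0.3+\one(r_i=\text{work})\big(p\cdot\one(y=\text{busy})-0.3\big),\\
V&=\frac1n\sum_{i=1}^n\one(r_i=\text{work})\,(1-p)\,\one(y=\text{busy}).
\end{align*}
Drivers who observe the state work exactly on busy days. The platform then earns $0.3$ from low pay and $0.1$ from high pay. Uninformed drivers work only for high pay. The platform then earns $0$ from low pay and $0.1$ from high pay.

Under a nonresponsive mechanism, all drivers best respond in equilibrium, and the expected frequency $x$ of high pay is the same in both environments. Expected regret is at least $0.2x$ in the first environment and $0.1(1-x)$ in the second. One of these is at least $1/15$, for all $n$, $m$, and $T$.

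In both environments, best responses have a margin of at least $0.1$. By remark \ref{R5}, mechanism \ref{M2} with $\tau=0.1$ has regret $O(m^{-1/4}+T^{-1/2})$ in every equilibrium of either environment.

\section{Omitted Proofs}\label{ApB}

\subsection{Preliminaries}

For a set $B$ of agents and independent uniform signs $\zeta_i$, let
\[
\Rad_B(W)=\E\sup_{w\in W}\sum_{i\in B}\zeta_iw_i.
\]
We use the following standard facts.

\begin{enumerate}
\item[(F1)] Both $G$ and $\Rad_B$ are monotone in $W$, and they are linear under non-negative Minkowski combinations of sets. If every element of $W$ is within $\xi$ of $W'$ in the sup norm, then $G(W)\leq G(W')+2\xi$, because $\E\sum_i|\rho-b_i|\leq2m$.

\item[(F2)] \emph{Symmetrization.} Let $b'$ be an independent copy of $b$. Then
\[
mG(W)\leq\E\sup_w\sum_i(b_i'-b_i)w_i=\E\sup_w\sum_i\zeta_i(b_i'-b_i)w_i\leq2\,\E\,\Rad_B(W).
\]
In particular, if $\Rad_B(W)\leq C\sqrt{|B|}$ for all $B$, then $G(W)\leq2C/\sqrt m$.

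\item[(F3)] \emph{Massart's lemma.} For $N$ vectors of Euclidean norm at most $\ell$, the expected maximum of their inner products with a uniform sign vector is at most $\ell\sqrt{2\ln N}$.

\item[(F4)] \emph{Vector contraction} \cite{Maurer}. Let $\psi_i$ be real functions and $\Psi_i$ be vector-valued functions on a countable set, with $\psi_i(x)-\psi_i(x')\leq\|\Psi_i(x)-\Psi_i(x')\|_2$ for all $x,x'$. Then, for independent uniform signs,
\[
\E\sup_x\sum_i\zeta_i\psi_i(x)\leq\sqrt2\,\E\sup_x\sum_{i,k}\zeta_{ik}\Psi_i(x)_k.
\]
By density, this extends to continuous functions on a compact metric space.

\item[(F5)] \emph{Maxima.} The set of coordinatewise maxima of one vector from each of $W_1,\ldots,W_k$ has $\Rad_B$ at most $\sum_j\Rad_B(W_j)$. This follows by induction from the identity $\max(a,a')=(a+a'+|a-a'|)/2$ and the scalar contraction inequality.

\item[(F6)] \emph{Martingales.} Let $M$ be an average of $T$ martingale differences, each conditionally confined to an interval of length $\ell$. Hoeffding's lemma gives $\E\exp(zM)\leq\exp(z^2\ell^2/(8T))$ for all real $z$. By Jensen's inequality, any conditional expectation of $M$ obeys the same bound. The expected maximum of $N$ variables that obey this bound is at most $\ell\sqrt{\ln N/(2T)}$.
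\end{enumerate}

The next lemma bounds the extent to which agents in a network game can target one another. Let $\kappa$ range over collections of distributions $\kappa_j(\cdot\mid y)\in\Delta(\cR)$, one for each agent and state. Define
\[
a_i^\kappa(y)=\frac1n\sum_{j\neq i}\sum_{\tilde r\in\cR}\kappa_j(\tilde r\mid y)\,\phi_{ij}(\tilde r).
\]

\begin{lemma}\label{L3}
Let $Q$ be a finite set. For each agent $i$, let $q_i\in\Delta(\cY)$. Let $F_i(z,a)\in[0,1]$ be defined for $z\in Q$ and for maps $a$ from $\cY$ to the unit ball, and suppose that
\[
|F_i(z,a)-F_i(z,a')|\leq\lambda\sum_yq_i(y)\|a(y)-a'(y)\|_2.
\]
Let $W$ be the set of vectors $(F_i(z,a_i^\kappa))_i$ over all $z$ and $\kappa$. Then
\[
\Rad_B(W)\leq\sqrt{|B|}\Big(\sqrt{2\ln|Q|}+2\lambda\sqrt{|\cY|\ln|\cR|}\Big).
\]
\end{lemma}

\begin{proof}
Let $\Psi_i(z,\kappa)$ be the concatenation of the indicator vector of $z$, divided by $\sqrt2$, with the vectors $\lambda\sqrt{q_i(y)}\,a_i^\kappa(y)$ for $y\in\cY$. If $z\neq z'$, the distance between $\Psi_i(z,\kappa)$ and $\Psi_i(z',\kappa')$ is at least one. If $z=z'$, Jensen's inequality shows that it is at least $\lambda\sum_yq_i(y)\|a_i^\kappa(y)-a_i^{\kappa'}(y)\|_2$. In both cases, it bounds the change in $F_i$, so (F4) applies.

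The resulting supremum separates over $z$ and over the distributions $\kappa_j(\cdot\mid y)$, and it is linear in each distribution. With independent signs $\zeta_{iz}$ and sign vectors $\zeta_{iy}\in\{\pm1\}^d$, we get
\[
\Rad_B(W)\leq\E\max_{z\in Q}\sum_{i\in B}\zeta_{iz}
+\frac{\sqrt2\lambda}{n}\sum_{j,y}\E\max_{\tilde r\in\cR}\sum_{i\in B\setminus\{j\}}\sqrt{q_i(y)}\,\big\langle\zeta_{iy},\phi_{ij}(\tilde r)\big\rangle.
\]
By (F3), the first term is at most $\sqrt{2|B|\ln|Q|}$, and the expectation indexed by $(j,y)$ is at most $\big(2\ln|\cR|\sum_{i\in B}q_i(y)\big)^{1/2}$. Finally, $\sum_y\big(\sum_{i\in B}q_i(y)\big)^{1/2}\leq\sqrt{|\cY||B|}$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}

Under a stage profile $f$, responses are independent given the state, with distributions $\kappa_j(\cdot\mid y)=\sum_s\gamma_j(s\mid y)f_j(s)$. Fix a signal profile $s$ of positive probability. Let $q_i$ be agent $i$'s posterior given $s_i$ alone, and define
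\[
w_i^s(p,f)=\max_{\tilde r\in\cR}\sum_yq_i(y)\,\E_{r\sim\kappa(\cdot\mid y)}\big[\hat U_i(\tilde r,a_i(r),p,y)\big].
\]
The vector $w(p,f,e)$ is the average of $w^s(p,f)$ over signal profiles, with weights that do not depend on $(p,f)$. By (F1), it suffices to bound the generalization gap of the set of vectors $w^s(p,f)$ for each fixed $s$.

By independence, $\E\|a_i(r)-a_i^\kappa(y)\|_2^2\leq1/n$. Hence $w_i^s(p,f)$ is within $\lambda/\sqrt n$ of $F_i(p,a_i^\kappa)$, where
\[
F_i(p,a)=\max_{\tilde r\in\cR}\sum_yq_i(y)\,\hat U_i(\tilde r,a(y),p,y).
\]
These functions satisfy the hypothesis of lemma \ref{L3} with $Q=\cP$. By (F1) and (F2), the gap is at most
\[
\frac{2}{\sqrt m}\Big(\sqrt{2\ln K}+2\lambda\sqrt{|\cY|\ln|\cR|}\Big)+\frac{2\lambda}{\sqrt n}.
\]
The result follows because $m\leq n$. \qed

\subsection{Proof of Theorem \ref{T1}}

We have $\ER_i=\Phi_i-\bar U_i$, where
\[
\Phi_i=\sum_{p\in\cP}\max_{\tilde r\in\cR}\frac1T\sum_{t=1}^T\one(p_t=p)\,\hat U_i(\tilde r,a_i(r_t),p,y_t).
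\]
Let $W$ be the set of vectors $\Phi$ over all sequences of policies and responses. It depends only on the fixed state sequence.

Fix $p$, $\tilde r$, and $t$. Apply lemma \ref{L3} with a single state, $Q=\{0,1\}$, and $F_i(z,a)=z\,\hat U_i(\tilde r,a,p,y_t)$. It shows that the possible vectors of period-$t$ summands have $\Rad_B$ at most $C\sqrt{|B|}$, where $C=\sqrt{2\ln2}+2\lambda\sqrt{\ln|\cR|}$. By (F1), their averages over $t$ obey the same bound. By (F5) and (F1),
\[
\Rad_B(W)\leq K|\cR|\,C\sqrt{|B|}.
\]
Now (F2) gives $G(W)\leq2K|\cR|C/\sqrt m$. Since $2\sqrt{2\ln2}<3$, lemma \ref{L1} completes the proof. \qed

\subsection{Proof of Lemma \ref{L2} and Theorem \ref{T2}}

Let $X_{i,t}$ consist of agent $i$'s type, seed, and past signals $s_{i,1:t-1}$. We claim that, conditional on $H_t$, the variables $X_{1,t},\ldots,X_{n,t}$ and $(y_t,s_t)$ are mutually independent, and $(y_t,s_t)$ is distributed according to $e_t$.

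The claim holds for $t=1$. Suppose that it holds for $t$. Conditional on $(H_t,y_t)$, the pairs $X_{i,t+1}=(X_{i,t},s_{i,t})$ are then independent across agents. Each response $r_{i,t}$ is a function of $H_t$ and $X_{i,t+1}$. Conditioning on $r_t$ therefore restricts each $X_{i,t+1}$ to an event of its own, which preserves independence. Finally, $p_{t+1}$ and $(y_{t+1},s_{t+1})$ are fresh draws from distributions that depend only on public variables. This proves the claim.

Define $f_{i,t}(s)$ as the distribution of agent $i$'s response to the signal $s$ when $X_{i,t}$ is drawn from its distribution given $H_t$. By the claim, period $t$ is distributed as the stage game under $(p_t,f_t,e_t)$. The claim also shows that conditioning further on $X_{i,t}$ does not change the joint distribution of $(y_t,s_{i,t},r_{-i,t})$. Since $\cI_{i,t}=(H_t,X_{i,t},s_{i,t})$, it follows that
\[
\E\Big[\max_{\tilde r}\E\big[U_i((\tilde r,r_{-i,t}),p_t,y_t)\mid\cI_{i,t}\big]\;\Big|\;H_t,X_{i,t}\Big]=w_i(p_t,f_t,e_t).
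\]
Average over $t$ and take expectations given $b_i$, which is part of $X_{i,t}$. This proves lemma \ref{L2}.

Now let $\Phi_i=\frac1T\sum_tw_i(p_t,f_t,e_t)$. The vector $\Phi$ lies in the set $\frac1T\sum_tW_{e_t}$, which is determined by the states. By (F1), this set has generalization gap $\frac1T\sum_t\Gamma(e_t)$. Lemmas \ref{L1} and \ref{L2} give \eqref{E2}.

For contextual regret, fix $i$ and a rule $h:\cZ\to\cR$. The period-$t$ gain from replacing $r_{i,t}$ by $h(z_{i,t})$ lies in $[-1,1]$ and is determined by $\cI_{i,t+1}$. Its expectation given $\cI_{i,t}$ is at most the $t$th summand of $\MR_i$. Hence $\CR_i\leq\MR_i+\max_hM_h$, where each $M_h$ is an average of martingale differences with range $2$. There are $|\cR|^{|\cZ|}$ rules, so (F6) gives
\[
\E[\CR_i]\leq\E[\MR_i]+\sqrt{\frac{2|\cZ|\ln|\cR|}{T}}.
\]
The right side is non-negative. Averaging over $i$ completes the proof. \qed

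\subsection{Proof of Theorem \ref{T3}}

\emph{The charges lie in $[0,1]$.} Let $J_A$ be the objective that $\theta(A)$ maximizes. Fix $i\notin A$ and write $A'=A\cup\{i\}$, so that $J_{A'}=J_A-w_i$. Add the inequalities $J_A(\theta(A))\geq J_A(\theta(A'))$ and $J_{A'}(\theta(A'))\geq J_{A'}(\theta(A))$. This gives $c_i(A)\geq0$. Also $c_i(A)\leq1$, because $w_i\in[0,1]$.

\emph{Learners.} Every agent chooses a best response in the original game, given the policy and her signal. A naive agent raises her flag and never burns. A strategic agent does not raise her flag. She burns $c_i(A_{t-1})$ in each period $2\leq t\leq T-1$ that she begins unlisted, and she burns nothing otherwise. Naive agents have zero myopic regret.

\emph{Strategic agents are optimizing.} Fix agent $i$ and condition on the set $A$ of naive agents other than $i$. The other strategic agents always pay what is due. So, whatever learner $i$ uses, the list is $A$ until she joins it and $A\cup\{i\}$ afterwards. Write $c=c_i(A)$ and $w^-=w_i(\theta(A\cup\{i\}))$.

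The current state and signals are independent of the past and of the types. Her expected utility in period $t$, before burning, is therefore at most $\E\,w_i(p_t)$. For $t\geq2$, the value $w_i(p_t)$ is $w^-+c$ if she begins the period unlisted, and $w^-$ otherwise. She burns at least $c$ in every period $t\geq2$ that she begins unlisted, except possibly the last such period. Her expected total utility is thus at most
\[
w_i(p_1)+(T-1)w^-+c.
\]
The prescribed learner attains this value for every $A$, so it is optimal.

\emph{Regret.} An agent's myopic regret is the average amount that she burns. Hence
\[
\MR=\frac{T-2}{T}\cdot\frac{1-\rho}{n}\sum_{i=1}^n\E\,c_i(B\setminus\{i\}).
\]
On the other hand, conditioning on $b_i$ in the $i$th term gives
\[
\Gamma(e)=\frac1m\sum_{i=1}^n\E\big[(\rho-b_i)\,w_i(\theta(B))\big]
=\frac{\rho(1-\rho)}{m}\sum_{i=1}^n\E\,c_i(B\setminus\{i\}).
\]
Since $m=\rho n$, we obtain $\MR=(1-2/T)\Gamma(e)$. The matching upper bound is \eqref{E2} with $\epsilon=\delta=0$, whose proof used only that utilities are bounded. \qed

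\subsection{Proof of Corollary \ref{C1}}

Suppose that $\mathrm{fat}_\xi(\cF)=\infty$ for some $\xi>0$. For any integer $m$, take $\rho=1/2$ and $n=2m$ agents whose characteristics are $\xi$-shattered. Take one state, one response, and the $2^n$ shattering functions as policies, with $U_i=F_p(x_i)$. Choosing the function that is low exactly on $B$ gives
\[
\Gamma\geq\frac1m\,\E\sum_{i=1}^n\big((\rho-b_i)\ell_i+\xi|\rho-b_i|\big)=\xi.
\]
Theorem \ref{T3} then gives $\MR_m(\cF)\geq\xi$ for all $m$.

Conversely, suppose that all the dimensions are finite. Mendelson and Vershynin \cite{MV} prove that there are absolute constants $C,c>0$ with the following property. For every probability measure $\mu$ and $\xi\in(0,1)$, the class $\cF$ has a $\xi$-cover in $L_2(\mu)$ of size at most $N(\xi)=(2/\xi)^{C\,\mathrm{fat}_{c\xi}(\cF)}$. Apply this to the empirical measure of $(x_i)_{i\in B}$, and clip the centers to $[0,1]$. By the Cauchy--Schwarz inequality and (F3),
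\[
\Rad_B(W_e)\leq\xi|B|+\sqrt{2|B|\ln N(\xi)}.
\]
By (F2) and \eqref{E2}, $\MR_m(\cF)\leq2\xi+2\sqrt{2\ln N(\xi)/m}$. Let $m\to\infty$ and then $\xi\to0$. \qed

\subsection{Proof of Theorem \ref{T4}}

Write $V_t=V(r_t,p_t,y_t)$ and $\mathbf{y}=y_{1:T}$. By lemma \ref{L2} and theorem \ref{T2}, any mechanism under which the assumptions hold satisfies
\begin{equation}\label{E3}
\frac1T\sum_{t=1}^T\E\,g(p_t,f_t,e_t)=\MR\leq\eta.
\end{equation}
By definition, every stage profile satisfies
\begin{equation}\label{E4}
\alpha_p(e,\tau)-\frac{g(p,f,e)}{\tau}\leq v(p,f,e)\leq\beta_p(e,\tau)+\frac{g(p,f,e)}{\tau}.
\end{equation}
The next lemma bounds the principal's payoff under $\sigma^*$ from below. The one after it bounds his payoff under constant mechanisms from above.

\begin{lemma}\label{L4}
Under mechanism \ref{M2},
\[
\E_{\sigma^*}\bar V\geq\E\max_p\bar\alpha_p-\frac{K\eta}{\chi\tau}-\frac{K\ln K}{\chi T}-2\chi-\sqrt{\frac{\ln K}{2T}}.
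\]
\end{lemma}

\begin{proof}
We first recall the pathwise analysis of Exp3 \cite{ACFS}. Let $Z_t$ be the denominator in the formula for $\nu_t$. Since $\chi\hat x_t(p)/K\in[0,1]$ and $\exp(z)\leq1+z+z^2$ on that interval,
\[
\ln\frac{Z_{t+1}}{Z_t}\leq\frac{\chi}{K(1-\chi)}\Big(V_t+\frac\chi K\sum_{p'}\hat x_t(p')\Big).
\]
Also, $\ln(Z_{T+1}/Z_1)\geq\frac\chi K\sum_t\hat x_t(p)-\ln K$ for every $p$. Therefore,
\begin{equation}\label{E5}
\sum_tV_t\geq(1-\chi)\sum_t\hat x_t(p)-\frac{K\ln K}{\chi}-\frac\chi K\sum_{t,p'}\hat x_t(p').
\end{equation}

Let $H_t^-$ be the public history before $p_t$ is drawn. Every policy has positive probability, so we can let $f_t^p$ be the stage profile that lemma \ref{L2} assigns to $(H_t^-,p)$. Define
\[
x_t(p)=\E[V_t\mid H_t^-,\,p_t=p,\,y_t]\in[0,1].
\]
Given $H_t^-$, the policy $p_t$ is independent of $y_t$. Given $(H_t^-,y_t)$, the pair $(p_t,r_t)$ is independent of later states. Hence $\E[\hat x_t(p)\mid H_t^-,\mathbf{y}]=x_t(p)$. Taking expectations in \eqref{E5} gives, for every $p$,
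\begin{equation}\label{E6}
\E[\bar V\mid\mathbf{y}]\geq\E\Big[\frac1T\sum_tx_t(p)\;\Big|\;\mathbf{y}\Big]-2\chi-\frac{K\ln K}{\chi T}.
\end{equation}

Let $M_p=\frac1T\sum_t\big(v(p,f_t^p,e_t)-x_t(p)\big)$. This is an average of martingale differences with range one, with respect to the histories $H_t^-$. Let $\hat g_t=\sum_{p'}\nu_t(p')g(p',f_t^{p'},e_t)$. Since $g\geq0$ and $\nu_t(p)\geq\chi/K$, we have $g(p,f_t^p,e_t)\leq K\hat g_t/\chi$. By \eqref{E4},
\[
\frac1T\sum_tx_t(p)\geq\bar\alpha_p-\frac{K}{\chi\tau}\cdot\frac1T\sum_t\hat g_t-M_p.
\]
Substitute this into \eqref{E6}. Choose the policy that maximizes $\bar\alpha_p$, which is a function of $\mathbf{y}$, and take expectations. By \eqref{E3}, $\frac1T\sum_t\E\hat g_t\leq\eta$. By (F6), $\E\max_p\E[M_p\mid\mathbf{y}]\leq\sqrt{\ln K/(2T)}$. The lemma follows.
\end{proof}

\begin{lemma}\label{L5}
The constant mechanisms satisfy
\[
\E\max_p\E_{\sigma^p}[\bar V\mid\mathbf{y}]\leq\E\max_p\bar\beta_p+\frac{K\eta}{\tau}+\sqrt{\frac{\ln K}{2T}}.
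\]
\end{lemma}

\begin{proof}
Under $\sigma^p$, let $M_p'=\frac1T\sum_t\big(V_t-v(p,f_t,e_t)\big)$ and $\bar g_p=\frac1T\sum_tg(p,f_t,e_t)$. By \eqref{E4}, $\bar V\leq\bar\beta_p+\bar g_p/\tau+M_p'$. Since $\bar g_p\geq0$,
\[
\max_p\E_{\sigma^p}[\bar V\mid\mathbf{y}]\leq\max_p\bar\beta_p+\frac1\tau\sum_p\E_{\sigma^p}[\bar g_p\mid\mathbf{y}]+\max_p\E_{\sigma^p}[M_p'\mid\mathbf{y}].
\]
The states have the same distribution under every mechanism. By lemma \ref{L2}, each $M_p'$ is an average of martingale differences with range one. Take expectations and apply \eqref{E3} and (F6).
\end{proof}

Together, the two lemmas give
\[
\E[\PR]\leq\Delta(\tau)+\frac K\chi\Big(\frac\eta\tau+\frac{\ln K}{T}\Big)+2\chi+\frac{K\eta}{\tau}+\sqrt{\frac{2\ln K}{T}}.
\]
By the choice of $\chi$, the second term equals $\chi$. The fourth term is at most $\chi^2\leq\chi$. The last term is at most $\chi$, because $K\geq2$. The total is at most $\Delta(\tau)+5\chi$, as claimed.

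Finally, suppose that $e_t=e$ for all $t$. For any mechanism $\sigma$ under which the assumptions hold, \eqref{E3} and \eqref{E4} give $\E_\sigma\bar V\leq\max_p\beta_p(e,\tau)+\eta/\tau$. This is no larger than the bound in lemma \ref{L5}, so the same calculation applies. \qed

\end{document}
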